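# The Price of Contraction: Noise as a Clock in Youla Control of a Partially-Observed Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Youla-REN policies make the closed loop of a partially-observed linear plant contracting and Lipschitz by construction. This paper asks what these constraints cost when the objective is a nonconvex long-run average. Without disturbances, a time-invariant contracting loop comes to rest, so it cannot produce a gait. We show that Gaussian white noise of any level $\sigma>0$ removes this obstruction. For quadratically coercive costs whose slope grows at most linearly, Youla-RENs approach the best cost of any causal controller by using the innovations as a clock. The price is paid in closed-loop incremental gain $\gamma$. Let $\sigma\le1$ and let $\gamma\sigma$ be large. If the cost is comparable to the squared distance from a periodic orbit of at least two distinct states, the best achievable cost has order $\sigma^2+(\gamma\sigma)^{-1}$. For a bi-Lipschitz invariant circle carrying a nontrivial rotation, the order is $\sigma^2+(\gamma\sigma)^{-2}$, up to a squared logarithm in the second term.

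**Index Terms:** Contraction, Youla parameterization, periodic optimal control, fundamental limitations.

## I. Introduction

Policies that are stable by construction let a learning algorithm search freely without ever trying a destabilizing controller. For a partially-observed linear plant, Wang, Barbara, Revay and Manchester [1] parameterized all controllers whose closed loop is contracting and Lipschitz, and implemented the free parameter as a recurrent equilibrium network (REN). They impose these two properties as hard constraints and allow the cost to be nonconvex. Do the constraints exclude good controllers?

There is reason to expect that they do. With a nonconvex cost, the best sustained behaviour may be an oscillation, whereas an undisturbed time-invariant contracting system converges to an equilibrium [2]. A disturbed system, however, can take its timing from the disturbance. We show that this recovers the optimal cost, and we quantify how sensitive to disturbances the loop must become.

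### A. Background

*a) Youla parameterizations.* The parameterization of [1] has been extended to nonlinear plants and tested on economic rewards in [3]. RENs were developed in [4]. The completeness and approximation results in these papers compare a policy class with other contracting or fading-memory systems. Our comparison is with all causal controllers.

*b) Periodic behaviour.* Periodic optima are familiar in economic model predictive control [5]. They can be accommodated by weakening contraction to transverse contraction [6], or by supplying an external periodic input [7]. For finite partially-observed decision processes, near-optimality of finite-state controllers is studied in [8], and the advantage of periodic policies in [9]. Neither imposes an incremental gain bound. Noise-induced regularity is known in physics as coherence resonance [10]. That an i.i.d. sequence carries an approximate *measurable* clock is Rokhlin's lemma [11].

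*c) Lipschitz images of Gaussian noise.* A Lipschitz function of a Gaussian vector must leave mass between separated modes [12], [13]. Our lower bound for finite orbits is essentially this observation. It does not apply to a circle, whose uniform distribution is a Lipschitz image of a Gaussian. There we combine the Maurey–Pisier interpolation [14] with the current and Jacobian forms used for Ginzburg–Landau vortices [15].

### B. Contributions

For linear plants with Gaussian white noise, we prove the following.

1. At every positive noise level, contracting Youla-RENs have the same infimal average cost as all causal controllers. The cost needs growth conditions but no convexity (Theorem 2).
2. For costs comparable to the squared distance from a gait, we determine the exponent in the trade-off between cost and gain. It is one for a finite orbit, with matching bounds, and two for a circle, with a logarithmic gap (Theorem 3).
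3. No bounded target trajectory, periodic or not, is worse than a finite orbit by more than a logarithmic factor (Proposition 4).

To our knowledge, this trade-off has not been studied before.

## II. Problem Setup

Consider the stabilizable and detectable system
$$x_+=Ax+Bu+d_x,\qquad y=Cx+d_y,$$
with $x\in\mathbb R^n$, $z=(x,u)$ and $d=(d_x,d_y)=\sigma w$. The $w_t$ are independent standard Gaussian vectors. Fix $K$ with $A-BK$ stable. Let $L$ be the steady-state Kalman predictor gain and $\sigma^2\Pi$ its error covariance, and take $x_0\sim\mathcal N(0,\sigma^2\Pi)$ independent of $w$. The cost of a controller is
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E\,g(z_t).$$
Let $J^*_\sigma$ be its infimum over all causal measurable output-feedback controllers, including time-varying ones.

Following [1], consider time-invariant state-space controllers with locally Lipschitz maps. Call such a controller *$\gamma$-admissible* if:

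1. The closed loop is contracting. That is, for some $\beta$ and $\alpha<1$, any two closed-loop state trajectories with the same disturbance satisfy $|\chi_t^a-\chi_t^b|\le\beta\alpha^t|\chi_0^a-\chi_0^b|$.
2. From any common initial state, $\|z^a-z^b\|\le\gamma\|d^a-d^b\|$, where $\|\cdot\|$ is the $\ell^2$ norm.

Let $J_\sigma(\gamma)$ be the infimum of $J$ over these controllers, each started from a deterministic controller state. Throughout, *gain* means incremental $\ell^2$ gain.

Let $G$ be either the group of $P$-th roots of unity or the unit circle $\mathbb T\subset\mathbb C$, and let $\lambda\in G\setminus\{1\}$. A *gait* is a Lipschitz map $z^*=(x^*,u^*)$ on $G$ such that $x^*$ is injective with Lipschitz inverse and
$$x^*(\lambda\zeta)=Ax^*(\zeta)+Bu^*(\zeta),\qquad\zeta\in G.\tag{1}$$
A periodic orbit with distinct states is a gait with finite $G$. The case $G=\mathbb T$ models a sampled continuous-time limit cycle. Put $\nu=1$ if $G$ is finite and $\nu=2$ if $G=\mathbb T$.

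We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to constants. Unless stated otherwise, these constants depend only on the plant, $K$, the cost and the target motion. The function $\operatorname{sat}$ clips a real number to $[0,1]$.

## III. The Self-Clocked Youla Controller

We use the architecture of [1]:
$$\hat x_+=A\hat x+Bu+L\tilde y,\qquad u=-K\hat x+\tilde u,\qquad\tilde u=\mathcal Q(\tilde y),\tag{2}$$
where $\tilde y=y-C\hat x$ and $\hat x_0=0$. Put $\tilde x=x-\hat x$. The process $(\tilde x,\tilde y)$ is stationary Gaussian and does not depend on $\tilde u$, and we extend it to negative times. By Kalman orthogonality, the $\tilde y_t$ are i.i.d., and $(\tilde x_s,\tilde y_s)_{s\ge t}$ is independent of $(\tilde y_s)_{s<t}$.

A *window operator* is one whose output at time $t$ is a fixed globally Lipschitz function of its last finitely many inputs. It has a shift-register realization, which is contracting and Lipschitz. If $\mathcal Q$ is a window operator, then by [1, Prop. 1] the closed loop is contracting and, up to a transient,
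$$z=\mathcal T_0d+\mathcal T_1\mathcal Q(\mathcal T_2d).$$
The $\mathcal T_i$ are stable linear systems, and $\mathcal T_1$ is $\xi_+=(A-BK)\xi+B\tilde u$ with output $(\xi,\tilde u-K\xi)$. Transients decay in mean square, so we evaluate these controllers in the stationary regime.

For $\sigma>0$, let $e_t$ be the first component of $\tilde y_t$ divided by its standard deviation, which is at least $\sigma$. A *clock* is a window operator $e\mapsto\zeta$ with values in the closed unit disc. Its error is
$$\mathcal E=E\big[\operatorname{dist}(\zeta_0,G)^2+|\zeta_1-\lambda\zeta_0|^2\big].$$

### A. Theoretical Results

The following proposition, proved in Section IV, describes how well a Lipschitz system can keep time.

**Proposition 1.** *The following hold with constants depending only on $G$ and $\lambda$.*

1. *There is $\delta>0$ such that, for a standard Gaussian vector $w$ of any dimension, any orthogonal matrix $S$, and any complex-valued $\Lambda$-Lipschitz function $f$ with $\Lambda\ge1$,*
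$$\Pr\big\{\operatorname{dist}(f(w),G)>\delta\ \text{ or }\ |f(Sw)-\lambda f(w)|>\delta\big\}\gtrsim\Lambda^{-\nu}.$$
2. *If $G$ is finite, then for all large $\Lambda$ some clock of gain at most $\Lambda$ satisfies $\Pr\{\zeta_0\notin G\text{ or }\zeta_1\ne\lambda\zeta_0\}\lesssim\Lambda^{-1}$. In particular, $\mathcal E\lesssim\Lambda^{-1}$.*
3. *If $G=\mathbb T$, then for all large $\Lambda$ some clock of gain at most $\Lambda$ satisfies $\mathcal E\lesssim\Lambda^{-2}\log^2\Lambda$.*

We first show that noise makes contraction free when the gain is unrestricted.

**Theorem 2.** *Suppose that $g(z)\ge c|z|^2-c'$ for some $c>0$ and $c'$, and that*
$$|g(z)-g(z')|\lesssim(1+|z|+|z'|)\,|z-z'|.$$
*If $\sigma>0$, then $\lim_{\gamma\to\infty}J_\sigma(\gamma)=J_\sigma^*$. If $\sigma=0$, the limit is instead $\min\{g(x,u):x=Ax+Bu\}$.*

**Proof.** For $\sigma=0$, a contracting loop converges to a fixed point. Conversely, every equilibrium $(x,u)$ is reached with the constant parameter $\tilde u=u+Kx$.

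Now fix $\sigma>0$, on which constants in this proof may depend. Clearly $J_\sigma(\gamma)\ge J_\sigma^*$.

*Step 1: a periodic policy.* Take a causal controller with $J<J^*_\sigma+\epsilon$, and run the observer in (2) alongside it. Since $y=C\hat x+\tilde y$, induction gives
$$u_k+K\hat x_k=\pi_k(\tilde y_0,\dots,\tilde y_k)$$
for measurable functions $\pi_k$. Coercivity gives $\sum_{t<T}E|z_t|^2\lesssim T$ for all large $T$. Hence the $\pi_k$ are square integrable. Moreover, there are arbitrarily large $T$ for which $E|\hat x_T|^2\lesssim1$ and the average cost on $[0,T)$ is below $J_\sigma^*+\epsilon$.

For such a $T$, apply the periodic policy
$$\tilde u_t=\pi_k(\tilde y_{t-k},\dots,\tilde y_t),\qquad t\equiv k\pmod T,\quad0\le k<T,$$
at all integer times. Its observer state at time zero is $\sum_{j\ge0}(A-BK)^{jT}X_j$, where each $X_j$ has the law of the original $\hat x_T$. This state has second moment $O(1)$.

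On $[0,T)$, the response therefore differs from a copy of the original by a free response of expected energy $O(1)$. By Cauchy–Schwarz, the average cost changes by $O(T^{-1/2})$. Fix a large $T\ge2$, and approximate each $\pi_k$ in mean square by a bounded Lipschitz function. The resulting periodic policy has cost below $J^*_\sigma+2\epsilon$.

*Step 2: replacing time by a clock.* Take $P=T$, $\lambda=e^{2\pi i/T}$, and a clock from Proposition 1, Claim 2. Choose bounded Lipschitz functions $\kappa_k$ equal to one at $\lambda^k$ and zero elsewhere on $G$. For an integer $M$, put $D=M+T+1$ and
$$\tilde u_t=\sum_{k=0}^{T-1}\kappa_k(\zeta_{t-D})\,\pi_k(\tilde y_{t-k},\dots,\tilde y_t).$$
This is a window operator whose output is bounded uniformly in $M$ and in the clock. Thus $z_0$ is a fixed linear function of $\tilde x_0$ and $(\tilde y_t,\tilde u_t)_{-M\le t\le0}$, up to a mean-square error that vanishes as $M\to\infty$, uniformly in the clock.

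Let $\mathcal A_k$ be the event that $\zeta_{t-D}=\lambda^{k+t}$ for $-M\le t\le0$. Fix $M$ and let $\Lambda\to\infty$. By Claim 2 and stationarity, the law of $\zeta_0$ tends to the uniform law on $G$ in total variation. A union bound then gives $\Pr(\mathcal A_k)\to1/T$.

These events are independent of $(\tilde x_t,\tilde y_t)_{t\ge-M-T}$. Given $\mathcal A_k$, the truncated $z_0$ therefore has the same law as under the periodic policy at phase $k$. Off their union, its conditional second moment is bounded. Taking $M$ and then $\Lambda$ large gives an admissible controller with cost below $J^*_\sigma+3\epsilon$. ∎

The main result quantifies the gain that this requires.

**Theorem 3.** *Let $\mathcal O=z^*(G)$ be the image of a gait, and let $g$ be measurable with $g(z)\asymp\operatorname{dist}(z,\mathcal O)^2$. Then $J_\sigma^*\asymp\sigma^2$ for $0<\sigma\le1$. Moreover, there is $\Gamma_0$ such that, whenever $0<\sigma\le1$ and $\Gamma:=\gamma\sigma\ge\Gamma_0$,*
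$$J_\sigma(\gamma)\asymp\sigma^2+\frac1\Gamma\qquad\text{if }G\text{ is finite},$$
$$\sigma^2+\frac1{\Gamma^2}\lesssim J_\sigma(\gamma)\lesssim\sigma^2+\frac{\log^2\Gamma}{\Gamma^2}\qquad\text{if }G=\mathbb T.$$

**Proof.** *Upper bounds.* Given a reference $v=(v^x,v^u)$, set $\tilde u=v^u+Kv^x$. The state of $\mathcal T_1$ satisfies
$$(\xi-v^x)_+=(A-BK)(\xi-v^x)+(Av^x+Bv^u-v^x_+),$$
and $\mathcal T_1\tilde u-v=(\xi-v^x,\,-K(\xi-v^x))$. The time-varying choice $v_t=z^*(\lambda^t)$ gives $J_\sigma^*\lesssim\sigma^2$.

If instead $e\mapsto v$ is a window operator of gain $O(\Lambda)$, with $\Lambda\ge1$, then the closed-loop gain is $O(\Lambda/\sigma)$. Stability of $A-BK$ gives
$$E\operatorname{dist}(z_0,\mathcal O)^2\lesssim\sigma^2+E\big[\operatorname{dist}(v_0,\mathcal O)^2+|v_1^x-Av_0^x-Bv_0^u|^2\big].\tag{3}$$
Extend $z^*$ to a Lipschitz map on $\mathbb C$ and take $v_t=z^*(\zeta_t)$. By (1), the last expectation is $O(\mathcal E)$. Claims 2 and 3 of Proposition 1, with $\Lambda$ a small constant multiple of $\Gamma$, give the upper bounds.

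*The noise floor.* Under any causal controller, $x_{t+1}$ is conditionally Gaussian with covariance $\sigma^2I$ given $z_t$. With conditional probability at least $3/4$, it lies in a ball of radius $O(\sigma)$.

Consider the part of $x^*(G)$ within distance $\sigma$ of this ball, and let $0<\epsilon<1$. If $G$ is finite, this part is covered by $P$ balls of radius $\epsilon\sigma$. If $G=\mathbb T$, then $n\ge2$, and $O(1/\epsilon)$ such balls suffice because $x^*$ is bi-Lipschitz. In both cases,
$$\Pr\{\operatorname{dist}(x_{t+1},x^*(G))\le\epsilon\sigma\}\le\tfrac14+O(\epsilon).$$
A small fixed $\epsilon$ gives $J\gtrsim\sigma^2$.

*The gain term.* Take a $\gamma$-admissible controller and condition on the initial closed-loop state $\chi_0$. Write $x_t=X_t(w_0,\dots,w_{t-1})$. The map $X_t$ is $\Gamma$-Lipschitz. Let $\Theta:\mathbb R^n\to\mathbb C$ be a Lipschitz extension of $(x^*)^{-1}$. We apply Claim 1 to
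$$w=(w_0,\dots,w_t),\qquad Sw=(w_1,\dots,w_t,w_0),\qquad f(w)=\Theta(x_t).$$
By time invariance and contraction,
$$|X_t(w_1,\dots,w_t)-x_{t+1}|\le\beta\alpha^t|\chi_1-\chi_0|.$$
Hence $f(Sw)-\Theta(x_{t+1})\to0$ in probability as $t\to\infty$. Comparing $z_t$ with a nearest point of $\mathcal O$ and using (1) gives
$$\operatorname{dist}(\Theta(x_t),G)+|\Theta(x_{t+1})-\lambda\Theta(x_t)|\lesssim\operatorname{dist}(z_t,\mathcal O)+\sigma|w_t|.$$
Claim 1 and Chebyshev's inequality now yield
$$\Gamma^{-\nu}\lesssim\liminf_{t\to\infty}E[g(z_t)\mid\chi_0]+\sigma^2.$$
By Fatou's lemma and the noise floor, $\Gamma^{-\nu}\lesssim J+\sigma^2\lesssim J$. ∎

Finite orbits are nearly the worst targets. The next construction is a continuous version of the dead leaves model [16]: a rare large innovation restarts the target trajectory, covering any older copy.

**Proposition 4.** *Suppose that $0\le g(z)\lesssim\operatorname{dist}(z,\mathcal O)^2$, where $g$ is measurable and $\mathcal O$ contains a bounded trajectory $(z_k^*)_{k\ge0}$ of the undisturbed plant. For $0<\sigma\le1$ and all large $\Gamma=\gamma\sigma$,*
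$$J_\sigma(\gamma)\lesssim\sigma^2+\Gamma^{-1}\log^{3/2}\Gamma.$$

**Proof.** For $a\ge1$, let $p=\Pr\{e_0>a\}$ and $p'=\Pr\{e_0>a+1/a\}$. Gaussian tail estimates give $p'\asymp p$ and $a\lesssim\sqrt{\log(1/p)}$. Put $M=\lceil\log(1/p)/p'\rceil$ and
$$\ell_s=M\operatorname{sat}(a(e_s-a)),\qquad q_{t,k}=\operatorname{sat}(\ell_{t-k}-k),\quad0\le k<M.$$
Let $H$ send a nonzero vertex of $\{0,1\}^M$ to $z_k^*$, where $k$ is its first nonzero coordinate, and set $H(0)=z_0^*$. Distinct vertices are at distance at least one. By Kirszbraun's theorem and projection onto a ball, $H$ has an extension whose size and Lipschitz constant are bounded independently of $M$.

Set $v_t=H(q_t)$. Increments between two inputs satisfy
$$\sum_t|\Delta q_t|^2=\sum_s\sum_k|\Delta\operatorname{sat}(\ell_s-k)|^2\le\sum_s|\Delta\ell_s|^2.$$
So $e\mapsto v$ has gain $O(Ma)=O(p^{-1}\log^{3/2}(1/p))$.

Suppose that $\ell_1=0$, that $\ell_{-k}\notin(k,k+2)$ for all $0\le k<M$, and that some such $\ell_{-k}$ equals $M$. These conditions fail with probability at most $p+2p+(1-p')^M\le4p$. When they hold, $q_0$ is a nonzero vertex with last coordinate zero, and $q_1$ is its right shift. Thus $(v_0,v_1)=(z_k^*,z_{k+1}^*)$ for some $k$. Estimate (3), which holds for any set $\mathcal O$, gives $J\lesssim\sigma^2+p$. Take $p$ to be a large constant multiple of $\Gamma^{-1}\log^{3/2}\Gamma$. ∎

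### B. Realization via RENs

**Proposition 5.** *Theorems 2 and 3 and Proposition 4 remain true when $J_\sigma(\gamma)$ is restricted to controllers (2) in which $\mathcal Q$ is a contracting ReLU REN.*

**Proof.** Only the upper bounds need attention. It suffices to approximate a window operator in mean square with an arbitrarily small increase in gain.

First mollify its readout with a product kernel. This averages the operator over i.i.d. shifts of its input, so it preserves the gain bound. Next, interpolate the readout affinely on a fine regular triangulation of a large cube. The Lipschitz constant of the remainder on the cube tends to zero with the mesh. Its gain is at most that constant times the square root of the window length. Finally, clip each input coordinate to the cube, an operation of gain one.

All three steps can have arbitrarily small mean-square error. The result is continuous and piecewise affine with finitely many pieces, so it is a ReLU network [17]. A shift register followed by a feedforward network is a contracting REN [1], [4]. ∎

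*Remark 1.* The gains here are actual gains. We do not claim that the REN matrix inequality certifies the same values.

## IV. Keeping Time with Gaussian Noise

We now prove Proposition 1. The exponents reflect the codimension of unavoidable defects: a finite phase must jump across walls, whereas a circular phase need only vanish at vortices.

### A. The Lower Bound

*Proof of Claim 1.* Mollification changes $f$ uniformly as little as desired without increasing its Lipschitz constant. After halving $\delta$ at the end, it therefore suffices to take $f$ smooth and bound $p=\Pr\{w\notin U\}$ from below, where
$$U=\{\operatorname{dist}(f,G)<\delta,\ |f\circ S-\lambda f|<\delta\}.$$
Let $k=\Psi\circ f$, where $\Psi$ is a smooth map into the closed unit disc that has bounded derivative and agrees near $G$ with the nearest-point retraction onto $G$. Put $\eta=|1-\lambda|/20$ and $q=\bar\lambda\,\bar k\,(k\circ S)$. For small $\delta$, both $k$ and $k\circ S$ take values in $G$ on $U$, and $|\arg q|\le\eta$ there.

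Let $X,Y,Z$ be independent copies of $w$. Let $[X,Y]$ be the arc $X\cos\theta+Y\sin\theta$, $0\le\theta\le\pi/2$. At each $\theta$, its position and velocity are independent standard Gaussians. Therefore
$$E\int_{[X,Y]}|\omega|\lesssim\Lambda p\tag{4}$$
for any one-form $\omega$ of norm $O(\Lambda)$ that vanishes on $U$.

We will construct a real function $\phi$ such that $F=ke^{-i\phi}$ satisfies
$$E|F(X)-F(Y)|\lesssim\Lambda^\nu p,\qquad E|\phi\circ S-\phi|\le4\eta+O(\Lambda p).\tag{5}$$
If $G$ is finite, then $dk=0$ on $U$, and (4) gives (5) with $\phi=0$.

If $G=\mathbb T$, define
$$j=\operatorname{Im}(\bar k\,dk),\qquad I(X,Y)=\int_{[X,Y]}j,\qquad\phi(Y)=E_Z\,I(Z,Y).$$
On $U$ we have $dk=ikj$, $dj=0$ and $S^*j-j=d\arg q$, where $S^*$ denotes pullback. We use these identities in turn.

First, differentiate $k\exp(-i\int j)$ along $[X,Y]$, and apply (4) to $dk-ikj$. This gives
$$E\big|k(Y)e^{-iI(X,Y)}-k(X)\big|\lesssim\Lambda p.\tag{6}$$

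Second, map the positive octant of the unit sphere in $\mathbb R^3$ by $a\mapsto a_1X+a_2Y+a_3Z$. At each $a$, the image point and the images of two orthonormal tangent vectors are independent standard Gaussians. Evaluate $dj=2\,d\operatorname{Re}k\wedge d\operatorname{Im}k$ on these two vectors. Given the point, the result has mean absolute value $O(\Lambda^2)$, and it vanishes if the point is in $U$. Stokes' theorem gives
$$E|I(Z,X)+I(X,Y)-I(Z,Y)|\lesssim\Lambda^2p.$$
Averaging over $Z$ yields $E|I(X,Y)-\phi(Y)+\phi(X)|\lesssim\Lambda^2p$. Together with (6), this proves the first estimate in (5).

Third, choose a smooth compactly supported $\vartheta:\mathbb C\to[-2\eta,2\eta]$ with $\vartheta(e^{i\theta})=\theta$ for $|\theta|\le\eta$. The form $\omega=S^*j-j-d(\vartheta\circ q)$ has norm $O(\Lambda)$ and vanishes on $U$. Moreover,
$$I(SZ,SY)-I(Z,Y)=\vartheta(q(Y))-\vartheta(q(Z))+\int_{[Z,Y]}\omega.$$
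Since $SZ$ has the law of $Z$, averaging over $Z$ and applying (4) proves the second estimate in (5).

In both cases, $|F|=1$ on $U$, so (5) gives $|EF|\ge1-O(\Lambda^\nu p)$. Since $S$ preserves the Gaussian measure,
$$20\eta\,|EF|=|E(F\circ S-\lambda F)|\le E|k\circ S-\lambda k|+E|\phi\circ S-\phi|\le5\eta+O(\Lambda p).$$
These two inequalities force $\Lambda^\nu p\gtrsim1$. ∎

### B. Clock Constructions

We use three elementary devices.

*Delays.* Finite look-ahead is allowed, because a delay restores causality without changing the gain or the law. Sufficiently delayed copies of window operators are independent on any prescribed finite time interval. Likewise, $\varepsilon_t=(e_t+ie_{t-D})/\sqrt2$ is standard circular complex white noise on every window shorter than $D$, and $e\mapsto\varepsilon$ has gain at most $\sqrt2$. We take $D$ larger than all windows used below.

*Narrowband filters.* For an integer $M\ge2$, let $h_k$ be proportional to $\sin^2(\pi k/M)$ for $0\le k\le M$ and zero otherwise, with $\|h\|=1$. For $|\mu|=1$, put
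$$b_t=\sum_kh_k\mu^k\varepsilon_{t-k},\qquad b_t'=b_{t+1}-\mu b_t,\qquad b_t''=b'_{t+1}-\mu b'_t.\tag{7}$$
Up to phases, the coefficients of $b'$ and $b''$ are the first and second differences of $h$. The three linear functionals therefore have norms $1$, $O(M^{-1})$ and $O(M^{-2})$.

*A gain test.* Suppose that the output of a window operator at time $t$ depends on inputs within $O(N)$ steps of $t$. Let $\kappa_t$ be the norm of its derivative. If, almost everywhere,
$$\sum_{t\in\mathcal I}\kappa_t^2\lesssim\Lambda^2\quad\text{for every interval }\mathcal I\text{ of }N\text{ integers},\tag{8}$$
then the gain is $O(\Lambda)$. Indeed, on any finite horizon, the Jacobian maps a vector $v$ to one of squared norm at most
$$\sum_t\kappa_t^2\sum_{|s-t|\le O(N)}|v_s|^2\lesssim\Lambda^2\|v\|^2.$$

*Proof of Claim 2.* We first build a clock that runs for a fixed fraction of the time. We then fill its gaps with backups.

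*Step 1: a partial clock.* Let $N\ge8P$. In (7), take $\mu=\lambda e^{i/N}$ and $M=RN$, where $R$ is a large integer constant chosen below. The detuning by $1/N$ prevents the signal from lingering at a switching threshold.

Let $p_t\in G$ be closest in angle to $b_t$, and let $\theta_t\ge0$ be their angular distance. Ties and the case $b_t=0$ may be resolved arbitrarily. Define
$$a_s=\operatorname{sat}\big(\min\{|b_s|-1,\ 2-8N|b'_s|\}\big),$$
$$m_t=\min_s\big\{a_s+\max(0,|s-t|/N-1)\big\},$$
$$\psi_t=\frac{m_t}{4P}-\theta_t,\qquad r_t=\operatorname{sat}(N\psi_t)\,p_t.$$
Only $|s-t|\le2N$ matters in the minimum, and $|m_{t+1}-m_t|\le1/N$. The output $r_t$ vanishes unless $|b_t|>1$ and $\theta_t<1/(4P)$. It is thus an $O(N)$-Lipschitz function of the inputs.

We claim that, for every input and every interval $\mathcal I$ of $N$ integers,
$$\#\{t\in\mathcal I:0<\psi_t\le3/N\}\lesssim1.\tag{9}$$
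If $\psi_t>0$, then $m_t>0$. Hence $|b_s|>1$ and $|b_s'|<1/(4N)$ for all $|s-t|\le N$, which implies
$$\frac1{2N}\le\arg\frac{b_{s+1}}{\lambda b_s}\le\frac3{2N}.\tag{10}$$
Since $\lambda\in G$, the angle of $b_s$ advances by this amount modulo $2\pi/P$. So $\mathcal I$ splits into $O(P)$ stretches on which $\theta_s$ is monotone with steps at least $1/(2N)$. On each stretch, $\psi_s$ is monotone with steps at least $1/(4N)$. This proves (9).

The derivative of $r_t$ vanishes almost everywhere outside $\{0<\psi_t<1/N\}$. By (8) and (9), $r$ has gain $O(N)$.

Call the step from time $0$ to time $1$ *idle* if $r_0=r_1=0$, *correct* if $r_0\in G$ and $r_1=\lambda r_0$, and *faulty* otherwise. If $\max(\psi_0,\psi_1)\le0$, the step is idle. If this maximum exceeds $3/N$, then (10) gives $|\psi_1-\psi_0|\le2/N$, so both outputs saturate. The angle between $p_1$ and $\lambda p_0$ is then at most $1/(2P)+3/(2N)<2\pi/P$, so the step is correct. By (9) and stationarity, a faulty step has probability $O(1/N)$.

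The event $\{|b_0|\ge3,\ \theta_0\le1/(8P)\}$ has probability $2c>0$, independent of $N$ and $R$. Also,
$$E\max_{|s|\le2N}|b'_s|\le E|b'_0|+\sum_{|s|\le2N}E|b''_s|\lesssim\frac1{RN}.$$
Choose $R$ so that this maximum exceeds $1/(8N)$ with probability at most $c$. With probability at least $c$, we then have $a_s=1$ for all $|s|\le2N$ and $\psi_0\ge1/(8P)$. Hence the step is idle with probability at most $1-c$.

*Step 2: backups.* For $1\le j\le\ell=\lceil c^{-1}\log N\rceil$, take partial clocks $r^{(j)}$ with parameters $N_j=8P+\lceil N/j^2\rceil$. Delay them so that their values at times $0,1$ are independent across $j$. Define
$$\zeta^{(\ell+1)}=0,\qquad\zeta^{(j)}=r^{(j)}+(1-|r^{(j)}|)\,\zeta^{(j+1)},\qquad\zeta=\zeta^{(1)}.$$
All these signals lie in the closed unit disc, and
$$|\Delta\zeta_t^{(j)}|\le2|\Delta r_t^{(j)}|+|\Delta\zeta_t^{(j+1)}|.$$
Thus $\zeta$ has gain $O(\sum_jN_j)=O(N)$. Its step is correct whenever the first non-idle partial clock is correct. The failure probability is therefore at most
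$$(1-c)^\ell+\sum_{j\le\ell}(1-c)^{j-1}\,O(j^2/N)=O(1/N).$$
Taking $N\asymp\Lambda$ proves the claim. ∎

*Proof of Claim 3.* Take $\mu=\lambda$ and $M=N\ge3$ in (7), and put $\Lambda_N=N\sqrt{\log N}$. We normalize $b_t$ outside a core whose radius grows when $b$ lingers near zero:
$$\rho_t=\min\Big\{\rho\ge0:\sum_{|s-t|\le N}(|b_s|+\rho)^{-2}\le\Lambda_N^2\Big\},\qquad\zeta_t=\frac{b_t}{\max(|b_t|,\rho_t)}.$$

*Gain.* If every $|b_s|$ changes by at most $\epsilon$, so does $\rho_t$. Thus $\rho_t$ is a $1$-Lipschitz function of $\varepsilon$, and $\kappa_t\le4/(|b_t|+\rho_t)\le4\Lambda_N$. On an interval $\mathcal I$ of $N$ integers, let $\tau$ minimize $\rho_t$. Then
$$\sum_{t\in\mathcal I}(|b_t|+\rho_t)^{-2}\le\sum_{|t-\tau|\le N}(|b_t|+\rho_\tau)^{-2}\le\Lambda_N^2.$$
By (8), the gain is $O(\Lambda_N)$.

*Probability of the core.* Put $R_s=\sum_kh_kh_{k+s}\in[0,1]$. Given $b_0$, the variable $b_s$ is circular Gaussian with mean $R_s\lambda^sb_0$ and variance $1-R_s^2$.

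For $1\le|s|\le N$, at most $2N/|s|$ shifts by $s$ move $h$ off its own support. The triangle inequality gives $\sqrt2\le(2N/|s|)\sqrt{2-2R_s}$, so $1-R_s^2\ge s^2/(4N^2)$. Write $r=|b_0|$. Bounding the conditional density by its maximum gives
$$E[(|b_s|+r)^{-4}\mid b_0]\lesssim\frac{N^2}{s^2r^2}.$$
Let $W=\sum_{|s|\le N}(|b_s|+r)^{-2}$. For $r\ge1/N$, Minkowski's inequality yields
$$E[W^2\mid b_0]^{1/2}\lesssim r^{-2}+\frac Nr\sum_{s=1}^N\frac1s\lesssim\frac{N\log N}r.$$
The event $\rho_0>r$ implies $W>\Lambda_N^2$. Also, $\Pr\{r<1/N\}\le N^{-2}$ and $E[r^{-2};\,r\ge1/N]\lesssim\log N$. By Chebyshev's inequality,
$$\Pr\{\rho_0>|b_0|\}\lesssim\frac1{N^2}+\frac{N^2\log^3N}{\Lambda_N^4}\lesssim\frac{\log N}{N^2}.$$

*Error outside the core.* If $\rho_t\le|b_t|$ for $t=0,1$, then $|\zeta_0|=1$ and $|\zeta_1-\lambda\zeta_0|\le2|b_0'|/r$. Since $1-R_1\lesssim N^{-2}$,
$$E[|b_0'|^2\mid b_0]\lesssim(1+r^2)/N^2.$$
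Integrating over $r\ge1/N$ contributes $O(N^{-2}\log N)$ to $\mathcal E$. The remaining events have probability $O(N^{-2}\log N)$, and the error on them is bounded. Hence
$$\mathcal E\lesssim N^{-2}\log N\lesssim\Lambda_N^{-2}\log^2\Lambda_N.$$
Choosing $\Lambda_N\asymp\Lambda$ completes the proof. ∎

## V. Example and Discussion

Consider the plant $x_+=u+d_x$, $y=x+d_y$, with cost
$$g(x,u)=(|x|-1)^2+|u+x|^2.$$
This cost asks the state to keep unit length and reverse at every step. Without noise, the optimal cost is zero, while the best contracting controller has cost $4/5$.

Theorem 3 applies with $\lambda=-1$, taking $G=\{\pm1\}$ for scalar $x$ and $G=\mathbb T$ for $x\in\mathbb R^2\cong\mathbb C$. As $\sigma\to0$, the gain needed to come within a sufficiently large fixed factor of $J^*_\sigma$ is as follows.

| State | Optimal set | Required closed-loop gain |
|---|---|---|
| $x\in\mathbb R$ | Two points | $\gamma\asymp\sigma^{-3}$ |
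| $x\in\mathbb R^2$ | Circle | $\sigma^{-2}\lesssim\gamma\lesssim\sigma^{-2}\log(1/\sigma)$ |

A quieter plant thus requires a more sensitive closed loop. The lower bounds do not depend on the number of neurons or states, or on the contraction rate, so a larger network cannot avoid them.

An external phase signal does avoid them. Supplying $\lambda^t$ through the exogenous input allowed in [1, Remark 1] gives cost $O(\sigma^2)$ at the gain of the base controller. Finite-horizon training from a fixed reset can also hide the limitation, because the controller's initial transient can count time until the episode ends.

We have not determined whether the logarithmic factors in Theorem 3 and Proposition 4 can be removed.

## References

[1] R. Wang, N. H. Barbara, M. Revay, and I. R. Manchester, "Learning over all stabilizing nonlinear controllers for a partially-observed linear system," arXiv:2112.04219.

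[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, 1998.

[3] N. H. Barbara, R. Wang, A. Megretski, and I. R. Manchester, "React to surprises: Stable-by-design neural feedback control and the Youla-REN," arXiv:2506.01226.

[4] M. Revay, R. Wang, and I. R. Manchester, "Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness," arXiv:2104.05942.

[5] M. A. Müller and L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior," *Automatica*, 2016.

[6] I. R. Manchester and J.-J. E. Slotine, "Transverse contraction criteria for existence, stability, and robustness of a limit cycle," *Systems & Control Letters*, 2014.

[7] R. Massas and M. Margaliot, "On the gain of entrainment in stable linear control systems with a nonlinear output," arXiv:2606.23149.

[8] H. Yu and D. P. Bertsekas, "On near optimality of the set of finite-state controllers for average cost POMDP," *Mathematics of Operations Research*, 2008.

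[9] A. Sinha, M. Geist, and A. Mahajan, "Periodic agent-state based Q-learning for POMDPs," *NeurIPS*, 2024.

[10] A. S. Pikovsky and J. Kurths, "Coherence resonance in a noise-driven excitable system," *Physical Review Letters*, 1997.

[11] P. R. Halmos, *Lectures on Ergodic Theory*, 1956.

[12] U. Tanielian, T. Issenhuth, E. Dohmatob, and J. Mary, "Learning disconnected manifolds: A no GAN's land," *ICML*, 2020.

[13] A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux, "Can push-forward generative models fit multimodal distributions?" *NeurIPS*, 2022.

[14] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Springer, 1986.

[15] F. Bethuel, H. Brezis, and F. Hélein, *Ginzburg–Landau Vortices*, Birkhäuser, 1994.

[16] C. Bordenave, Y. Gousseau, and F. Roueff, "The dead leaves model: A general tessellation modeling occlusion," *Advances in Applied Probability*, 2006.

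[17] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, "Understanding deep neural networks with rectified linear units," *ICLR*, 2018.
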